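# Multiscale extrapolation for solving tall matrix games in almost linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting and linear classification lead to two-player games in which one player has far more actions than the other. For an $n\times d$ game with $d\le n$, the known first-order running times all multiply $n$ by a power of the inverse accuracy $1/\varepsilon$. We remove this product. Our algorithm finds an $\varepsilon$-Nash equilibrium of a zero-sum game in expected time $nd+d^{3/2}/\varepsilon$, up to a subpolynomial factor. This is the cost of reading the input plus the best known first-order cost of a $d\times d$ game. The same algorithm finds an $\varepsilon$-coarse correlated equilibrium of any general-sum bimatrix game in the same time. It extrapolates at all dyadic time scales, which forces the weights of the $n$ actions to change rarely.

---

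Many learning problems are matrix games whose rows are examples and whose columns are features or weak hypotheses. Margin maximization in boosting (Freund & Schapire, 1996) and linear separation (Clarkson et al., 2012) are two standard cases. These games are *tall*: the number of rows $n$ exceeds the number of columns $d$.

Variance reduction solves a square zero-sum game to accuracy $\varepsilon$ in time $\tilde O(d^2+d^{3/2}/\varepsilon)$ (Carmon et al., 2019). Ideally, additional rows would only cost the time needed to read them. Interior-point methods have this property, but pay $d^{5/2}$ at every accuracy (van den Brand et al., 2021). First-order methods do not have it: their best bounds contain $n\sqrt d/\varepsilon$ or $n(d/\varepsilon)^{2/3}$ (Table 1). We show that the ideal bound is attainable up to a subpolynomial factor.

- We introduce an extrapolation rule that acts at every dyadic time scale (§3). Combined with a hierarchy of random row samples, it allows the algorithm to recompute only about $n$ row weights during the whole run.
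- We prove that the algorithm finds a coarse correlated equilibrium of any bimatrix game in time $(n/\varepsilon)^{o(1)}(nd+d^{3/2}/\varepsilon)$ (§4). For square games, the bound is $\tilde O(n^2+n^{3/2}/\varepsilon)$, as in the zero-sum case.
- We derive faster algorithms for zero-sum games and linear separation (§5). For example, when $n=d^{5/4}$ and $\varepsilon=d^{-3/4}$, every earlier bound is at least $d^{5/2}$. Ours is $d^{9/4+o(1)}$, which is almost linear in the input size.

**Table 1.** Running times for dense $n\times d$ games, $d\le n$. Logarithmic factors are omitted, as is a subpolynomial factor in the last line. The number $\omega$ is the current matrix multiplication exponent.

| Method | Time | Games |
|---|---|---|
| Sampling (Grigoriadis & Khachiyan, 1995; Goldberg & Roth, 2016) | $n/\varepsilon^2$ | general-sum |
| Extrapolation (Nemirovski, 2004; Daskalakis et al., 2021) | $nd/\varepsilon$ | general-sum |
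| Variance reduction (Carmon et al., 2019) | $nd+n\sqrt d/\varepsilon$ | zero-sum |
| Ball acceleration (Carmon et al., 2024) | $nd+n(d/\varepsilon)^{2/3}+d/\varepsilon^2$ | zero-sum |
| Interior point (van den Brand et al., 2021; Cohen et al., 2021) | $\min\{nd+d^{5/2},\,n^\omega\}$ | zero-sum |
| **This paper** | $nd+d^{3/2}/\varepsilon$ | general-sum |

## 2 Related work

**Extrapolation and variance reduction.** One-step extrapolation gives the $1/\varepsilon$ rate in zero-sum games (Nemirovski, 2004; Rakhlin & Sridharan, 2013). We combine it with a stale table and a sampled correction, as in SAGA (Defazio et al., 2014) and its version over players (Jelassi et al., 2020). Karmarkar et al. (2026) solve zero-sum games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products and leave running-time improvements open. Their multi-point proximal method limits the total movement of the iterates, and is the closest precedent for our multiscale rule.

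**Lazy updates.** In packing and covering programs, weights are monotone and therefore change rarely (Koufogiannakis & Young, 2014). General games lack this monotonicity. Interior-point methods obtain slow movement from the central path, and locate large changes by sketching over dyadic time intervals (van den Brand et al., 2020; 2021). Carmon et al. (2024) bring related sketches to first-order methods. We borrow this detection technique.

**Potentials and random samples.** Playing the gradient of a regret potential goes back to Hart & Mas-Colell (2001). We slow down a player whose regret is negative, as do Soleymani et al. (2025), and add a light logarithmic barrier, as do Bubeck et al. (2018). Our random row scaling comes from precision sampling (Andoni et al., 2011). Our hierarchy of samples is related to the reweighting of Clarkson (1995) and to multilevel batching in dynamic algorithms (Nanongkai et al., 2017). Its analysis uses uniform convergence for adaptive streams (Ben-Eliezer & Yogev, 2020) and a random reduction of quadratic forms to rank one (Depersin & Lecué, 2022).

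## 3 Solving matrix games with few row updates

We recall the setting in §3.1 and describe the algorithm in §3.2.

### 3.1 Bimatrix games and regrets

The row and column players maximize payoffs $A,B\in[0,1]^{n\times d}$, where $2\le d\le n$. For $\mu\in\mathbb R^{n\times d}$, their regret vectors are
$$
r(\mu)_{i^*}=\sum_{i,l}\mu_{il}(A_{i^*l}-A_{il}),\qquad
r'(\mu)_{l^*}=\sum_{i,l}\mu_{il}(B_{il^*}-B_{il}).
$$

**Definition 1.** A probability distribution $\mu$ on $[n]\times[d]$ is an *$\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if all entries of $r(\mu)$ and $r'(\mu)$ are at most $\varepsilon$.

Write $r(x,y)=r(xy^\top)$, and likewise for $r'$. These maps are bilinear, and for all real vectors $x,y$,
$$
\langle x,r(x,y)\rangle=\langle y,r'(x,y)\rangle=0,\qquad
\|r(x,y)\|_\infty,\ \|r'(x,y)\|_\infty\le\|x\|_1\|y\|_1. \tag{1}
$$
We charge unit cost for real arithmetic, elementary functions, and draws from standard scalar distributions.

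### 3.2 Multiscale extrapolation with row sampling

We aim for about $\sqrt d/\varepsilon$ steps of cost about $d$, so a step cannot inspect all rows. Given $\varepsilon\in(0,1)$ and an integer $1\le R\le\log_2n$, set
$$
L=\lceil c\log(2n/\varepsilon)\rceil,\qquad \kappa=(n/d)^{1/R},\qquad \gamma=\frac{L^{-20}}{\sqrt{d\kappa}},
$$
where $c$ is a large absolute constant. Let $T=2^J$ be the least power of two that is at least $200/(\gamma\varepsilon)$.

**Slacks and phases.** The algorithm accumulates a nonnegative matrix $\mu$ while keeping the *slacks*
$$
s=8\cdot\mathbf 1-\gamma r(\mu),\qquad s'=8\cdot\mathbf 1-\gamma r'(\mu)
$$
positive. Each row has a fixed prior $\pi_i=U_i^{-2}$, where the $U_i$ are independent and uniform on $(0,1]$. The run is divided into phases of at most $T$ steps. At the start of a phase, we freeze the scale
$$
\sigma=\Big(\sum_i\pi_is_i^{-L}\Big)^{-1/L}\le\min_is_i .
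$$

**Table.** To *refresh* row $i$ is to set
$$
\bar s_i=s_i,\qquad p_i=\pi_i(\sigma/\bar s_i)^L,\qquad w_i=p_i+\beta_i,\qquad q_i=\sigma w_i/\bar s_i .
$$
The barrier weight $\beta_i\ge0$ is defined below. A *life* of a row is the interval of steps between one refresh and the next, or the end of the phase.

Let $r_t$ be the regret vector of step $t$. For a life of row $i$ and a set $I$ of steps, define
$$
\delta_t=\frac{\gamma r_{t,i}}{\bar s_i},\qquad v(I)=\sum_{t\in I\cap\text{life}}\delta_t .
$$
Thus $v(I)$ is a relative decrease of the slack. We define $\delta_t$ by this formula even when $t$ precedes the life.

**Multiscale extrapolation.** For $0\le j\le J$, a *block* of level $j$ is a set of steps $\{m2^j+1,\dots,(m+1)2^j\}\subseteq[T]$. The blocks form a binary tree. If the level-$j$ block containing $t$ is a right child, let $I_j(t)$ be its left sibling. Otherwise let $I_j(t)=\emptyset$. The unnormalized row strategy at step $t$ is
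$$
x_{t,i}=q_i(1+g_{t,i}),\qquad
g_{t,i}=4L\Big[(J+1)\,\delta_{t-1}+\sum_{j<J}(J-j)\,v(I_j(t))\Big], \tag{2}
$$
computed from the current life of row $i$. We call the numbers $\delta_{t-1}$ and $v(I_j(t))$ the *terms* of (2).

The first term is ordinary extrapolation. The others make a potential decrease whenever a slack moves, however slowly or quickly it does so.

The column strategy $y_t$ follows the same rule, with primed quantities. Columns have priors equal to $1$, have no barrier weights, and are all refreshed after every step.

**Row sampling.** Call a term $\phi$ of row $i$ *large* if $w_i\phi^2\ge1/T$. Let $\tilde g_{t,i}$ be $g_{t,i}$ with only the large terms kept, and set
$$
\eta_i=2L^3\min\{L^{-4},(Tw_i)^{-1/2}\},\qquad
\bar x_{t,i}=q_i(1+\tilde g_{t,i}-\eta_i),\qquad H_t=\sum_iq_i\eta_i .
$$
We draw one row $i$ with probability $q_i\eta_i/H_t$ and play
$$
\hat x_t=\bar x_t+\frac{H_t\,(x_{t,i}-\bar x_{t,i})}{q_i\eta_i}\,e_i . \tag{3}
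$$
This is an unbiased estimate of $x_t$. The offset $\eta_i$ keeps it nonnegative.

**Guards.** The movement of a row lowers the potential only in proportion to its weight. Yet the noise in (3) grows with $\sum_i\sqrt{w_i}$, so we cannot give much weight to every row. We place the barrier on a few random rows, called *guards*.

Each row has a rank in $\{0,\dots,R\}$, and $S_k$ is the set of rows of rank at least $k$. Let
$$
n_k=n\kappa^{-k},\qquad \rho_k=\min\{1,L^{15}d\kappa/n_k\},\qquad m_k=L^{-36(k+1)}/n .
$$
Whenever a row enters $S_k$, a fresh coin makes it a *$k$-guard* with probability $\rho_k$. Such an appointment adds $m_k/\rho_k$ to $\beta_i$ until the row leaves $S_k$. We write $W$ for the total weight of all appointments made so far in the phase. Rows that move are promoted to smaller sets, which are sampled more densely.

> **Algorithm 1** Multiscale extrapolation with row sampling
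>
> 1. Draw the priors and set $\mu=0$.
> 2. Start a phase. Freeze $\sigma,\sigma'$ and dismiss all guards. Give every row rank $0$ and let it enter $S_0$. Refresh all rows and columns. Set $r_0=0$ and $r_0'=0$.
> 3. For $t=1,\dots,T$:
>    - If $W>1/4$, or more than $L^{16}d\kappa$ rows are guards, **fail**.
>    - If $\sum_ip_i$ or $\sum_lp_l'$ lies outside $[1/2,2]$, go to line 2.
>    - Add $\hat x_ty_t^\top$ to $\mu$. Set $r_t=r(\hat x_t,y_t)$ and $r_t'=r'(\hat x_t,y_t)$.
>    - Run Algorithm 2, and refresh all columns.
> 4. **Return** $\mu/\sum_{i,l}\mu_{il}$.

> **Algorithm 2** Row maintenance after step $t$
>
> 1. For each block $I$ ending at $t$, independently *test* each row whose current life contains $I$. The test fires surely if $|v(I)|\ge L^{-6}$, and with probability $1-\exp(-L^{13}v(I)^2)$ otherwise. A row is *flagged* if one of its tests fires.
> 2. Increase by one the rank of each flagged row whose rank is below $R$.
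> 3. If $|S_k|\ge n_k$ for some $k\ge1$, take the least such $k$ and *demote* all rows of $S_k$ to rank $k-1$.
> 4. Refresh all flagged or demoted rows.

The slacks, the tests and the matrix $\mu$ are handled implicitly, as explained in §B.5.

## 4 Running time for bimatrix games

We first analyze one phase, then the whole algorithm. The proofs are in Appendix B.

### 4.1 Few refreshes in one phase

Write $v_\ell$ and $w_\ell$ for the quantities attached to a life $\ell$. The *dissipation* of the rows in a phase is
$$
D=\sum_\ell w_\ell\sum_{\text{blocks }I}v_\ell(I)^2 ,
$$
and $D'$ is its analogue for the columns. Let $Z=\sum_i\pi_i(\sigma/s_i)^L$, evaluated at the end of the phase, and define $Z'$ likewise.

A phase is *admissible* if it starts with $\sigma,\sigma'\ge2$, with all slacks at most $2^{L-1}$, and with priors that satisfy the conclusion of Lemma 1.

**Proposition 1.** *In an admissible phase, $\mathbb E[D+D']\le1$, and the expected number of row refreshes is at most $L^{O(R)}n$. With probability $1-O(L^{-4})$, the phase does not fail and $Z,Z'\le1+L^{-2}$.*

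The number of refreshes depends on $\varepsilon$ only through logarithms. This is what separates $n$ from $1/\varepsilon$.

### 4.2 Main bound

**Theorem 1.** *Let $A,B\in[0,1]^{n\times d}$ with $2\le d\le n$, let $\varepsilon\in(0,1)$, and let $1\le R\le\log_2n$ be an integer. A Las Vegas algorithm outputs an $\varepsilon$-CCE, as an explicit matrix, in expected time*
$$
L^{O(R)}\,nd\;+\;L^{O(1)}\Big(\frac nd\Big)^{1/(2R)}\frac{d^{3/2}}{\varepsilon}.
$$
*For $R=\lfloor\sqrt{\log_2n}\rfloor$, this is $(n/\varepsilon)^{o(1)}\,(nd+d^{3/2}/\varepsilon)$.*

Taking $R=1$ gives $\tilde O(nd+d\sqrt n/\varepsilon)$. Taking a larger constant $R$ gives time $\tilde O(nd)$ whenever $\varepsilon\ge\sqrt d/n^{1-\zeta}$, for any fixed $\zeta>0$.

Up to the subpolynomial factor, our bound is at most every earlier first-order bound in Table 1 when $\varepsilon\le d^{-1/2}$. It is at most $nd+d^{5/2}$ when $\varepsilon\ge1/d$.

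**Limitations.** We do not prove a matching lower bound. However, a polynomial improvement of the term $d^{3/2}/\varepsilon$ would also improve the best known time for square zero-sum games. The exponents of $L$ were chosen to make the proof easy to check, and are too large for practical use.

## 5 Zero-sum and classification applications

### 5.1 Zero-sum games

**Corollary 1.** *For $A\in[0,1]^{n\times d}$, one can find mixed strategies $x,y$ with $\max_i(Ay)_i-\min_l(A^\top x)_l\le\varepsilon$ in expected time $(n/\varepsilon)^{o(1)}(nd+d^{3/2}/\varepsilon)$.*

In particular, this time suffices to find a weighted vote of $d$ given hypotheses whose margin on $n$ examples is within $\varepsilon$ of optimal.

### 5.2 Linear separation

**Corollary 2.** *Let $n\ge d$ labeled points lie in the Euclidean unit ball of $\mathbb R^d$. Suppose that a hyperplane through the origin separates them with a known margin $\alpha$. Then a separating hyperplane can be found in expected time $(n/\alpha)^{o(1)}(nd+d^{3/2}/\alpha)$.*

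For comparison, the sampling method of Clarkson et al. (2012) takes time $\tilde O(n/\alpha^2)$, and that of Carmon et al. (2019) takes time $\tilde O(nd+n\sqrt d/\alpha)$.

## 6 Conclusion

Up to a subpolynomial factor, a tall game can be solved at the first-order cost of a square game, plus the cost of reading it. This holds for Nash equilibria of zero-sum games and for coarse correlated equilibria of general-sum games. Two questions remain: whether the overhead can be made polylogarithmic at all accuracies, and whether $nd$ can be replaced by the number of nonzero payoffs.

---

Appendix A lists the standard facts that we use. Appendix B proves Proposition 1 (§B.1–B.4), Theorem 1 (§B.5) and the corollaries (§B.6).

## A Existing results

**Nets.** A subset of a ball of radius $b$ in an $m$-dimensional normed space contains an $a$-net of itself with at most $(1+2b/a)^m$ points.

**Tail bounds.** If $N$ is a sum of independent Bernoulli variables and $\mathbb EN\le m$, then $\Pr(N>2m)\le e^{-m/3}$. If $\mathbb EN=m$, then $\Pr(N<m/2)\le e^{-m/8}$. For $a\in(0,1)$, we have $\Pr(|\chi^2_m/m-1|>a)\le2e^{-ma^2/8}$.

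**Ville's inequality.** A nonnegative supermartingale started at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.

**Random signs.** Let $X$ be a sum of real numbers with independent uniform signs, and let $m=\mathbb EX^2$. The inequalities of Paley–Zygmund and Jensen give
$$
\tfrac1{24}\min\{1,m\}\le\mathbb E\min\{1,X^2\}\le\min\{1,m\}. \tag{4}
$$

## B Proofs

Constants in $O(\cdot)$ are absolute and do not depend on $c$. We take $c$ large enough that $L$ exceeds every absolute constant needed below, and that
$$
nTL^{20}\le2^{L/10},\qquad 8+3600L^2/\varepsilon\le1.2^L .
$$
In particular, $J+2\le L$, $2(R+1)\le L$ and $\lceil\log_2n\rceil\le L/10$. Note also that $\gamma T\le400/\varepsilon$.

Let $\mathcal V\subseteq\mathbb R^n$ be the span of $\mathbf 1$ and the columns of $A$. It has dimension at most $d+1$, and contains every row regret vector and every row slack vector. Put $\mathcal S=\mathcal V\cap[1,2^L]^n$. Every subset of $\mathcal V\cap[-2^L,2^L]^n$ contains a $1/(nL)$-net in $\ell_\infty$ with at most $e^{2dL}$ points.

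From Lemma 2 to §B.4, we fix an admissible phase and condition on everything before it. The phase executes $\tau\le T$ steps. Its initial slack vector is $s_0$, and $s_t$ is the slack vector after step $t$.

### B.1 Useful lemmas

The priors make the weights behave like a vector with about $d$ nonzero entries, simultaneously for all possible slacks.

**Lemma 1.** *With probability at least $1-2^{-L/5}$, we have $\sum_i\pi_i\le2^{L-1}$, and for every $s\in\mathcal S$ the vector $X_i=(\pi_is_i^{-L})^{1/2}$ satisfies $\|X\|_1\le O(\sqrt{dL^3})\,\|X\|_2$.*

*Proof.* Except with probability $n2^{-L/3}$, all $U_i$ are at least $2^{-L/3}$. This gives the first claim.

Fix $s$ and let $K=20dL$. If $n\le4K$, the second claim follows from Cauchy–Schwarz. Otherwise let $N(u)=|\{i:X_i\ge1/u\}|$. Its mean $\sum_i\min\{1,us_i^{-L/2}\}$ is concave in $u$ and vanishes at $0$. Choose $u_0$ where the mean is $2K$. By the tail bounds, except with probability $2e^{-K/4}$,
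$$
N(u_0)\ge K\qquad\text{and}\qquad N(2^ju_0)\le4K2^j\quad\text{for all }j\ge0 .
$$
On this event, $\|X\|_2\ge\sqrt K/u_0$. We bound $\|X\|_1$ in three parts.

- The entries that are at least $1/u_0$ sum to at most $2\sqrt K\|X\|_2$.
- For each $1\le j\le\lceil\log_2n\rceil$, the entries in $[2^{-j}/u_0,2^{1-j}/u_0)$ sum to at most $8K/u_0$.
- The remaining entries sum to at most $1/u_0$.

Hence $\|X\|_1\le O(L\sqrt K)\|X\|_2$. Take a union bound over a net of $\mathcal S$. Moving $s$ to a nearest net point changes each $X_i$ by at most a constant factor. ∎

**Lemma 2.** *At every executed step $t$, the following hold, with (a) and (b) valid for both players.*

- *(a) $\sum_iw_i\le3$, $\ q_i\le2w_i$, $\ \bar s_i\ge3/2$, and $\ 1/4\le\|q\|_1\le5/2$.*
- *(b) Every term of (2) has absolute value at most $L^{-4}$. Moreover, $|s_{t,i}/\bar s_i-1|\le L^{-4}$ and $s_{t,i}\in[1,2^L]$.*
- *(c) The vectors $x_t,\hat x_t,y_t$ are nonnegative, with $\ell_1$ norms in $[1/5,3]$. Consequently $\|r_t\|_\infty,\|r'_t\|_\infty\le9$.*
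- *(d) $\|\hat x_t-x_t\|_1\le H$, for a deterministic $H=O(L^{11}\sqrt{d\kappa/T})$.*

*Proof.* We use induction on $t$. The checks in Algorithm 1 give $P:=\sum_ip_i\in[1/2,2]$ and $\sum_i\beta_i\le1/4$. Since $\pi_i\ge1$, we have $\sigma/\bar s_i=(p_i/\pi_i)^{1/L}\le2^{1/L}$. Jensen's inequality for the distribution $p/P$ gives
$$
\|q\|_1\ge\sum_ip_i(\pi_i/p_i)^{-1/L}\ge P\Big(\sum_i\pi_i/P\Big)^{-1/L}\ge\tfrac14 .
$$
These facts prove (a).

Consider an interval within the current life that ends before $t$. It is a disjoint union of at most $2J$ blocks whose tests did not fire, so its $v$-value is at most $2JL^{-6}$ in absolute value. For a column, there is no such interval. By induction, $|\delta_{t-1}|\le6\gamma\le L^{-6}$. This bounds the terms.

The coefficients in (2) sum to $2L(J+1)(J+2)\le2L^3$. Therefore $|g_{t,i}|$, $|\tilde g_{t,i}|$ and $\eta_i$ are at most $2/L$, and $|g_{t,i}-\tilde g_{t,i}|\le\eta_i$. It follows that
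$$
0\le x_{t,i}-\bar x_{t,i}\le2q_i\eta_i .
$$
Together with (a) and (1), this proves (c), and also gives $\|\hat x_t-x_t\|_1\le4H_t$.

Now $|\delta_t|\le L^{-6}$, so $|s_{t,i}/\bar s_i-1|\le(2J+1)L^{-6}\le L^{-4}$. A slack grows by at most $9\gamma T\le3600/\varepsilon$ during the phase. This completes (b).

Finally, apply Lemma 1 to $s_t$ and use (b). It gives $\sum_i\sqrt{p_i}=O(\sqrt{dL^3})$. At most $L^{16}d\kappa$ barrier weights are nonzero, so $\sum_i\sqrt{\beta_i}\le L^8\sqrt{d\kappa}$. Thus
$$
H_t\le4L^3T^{-1/2}\sum_i\sqrt{w_i}=O\big(L^{11}\sqrt{d\kappa/T}\big).\qquad∎
$$

### B.2 Dissipation and movement

**Lemma 3.** *We have*
$$
\frac{Z-1}{L}+LD\le LW+\frac\gamma\sigma\sum_{t\le\tau}\langle x_t,r_t\rangle+6L^2\gamma^2\sum_{t\le\tau}\|r_t-r_{t-1}\|_\infty^2 .
$$
*The same inequality holds for the column player, without the term $LW$.*

*Proof.* Fix a life of row $i$. Let $E_j$ be the sum of $v(I)^2$ over the blocks of level $j$. A block with children $I',I''$ satisfies $v(I)^2=v(I')^2+v(I'')^2+2v(I')v(I'')$. Therefore
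$$
2\sum_{t\in\text{life}}v(I_j(t))\,\delta_t=E_{j+1}-E_j .
$$
We also have
$$
\sum_{j<J}(J-j)(E_{j+1}-E_j)=\sum_{j=1}^JE_j-JE_0,\qquad 2\delta_{t-1}\delta_t\ge\delta_t^2-(\delta_t-\delta_{t-1})^2 .
$$
Substituting into (2) gives
$$
\sum_{t\in\text{life}}g_{t,i}\delta_t\ge2L\sum_{j=0}^JE_j-2L^2\sum_{t\in\text{life}}(\delta_t-\delta_{t-1})^2 . \tag{5}
$$

Let $v=v([T])$, so that $v^2=E_J$ and the life ends with slack $\bar s_i(1-v)$. Consider the potential $\psi(u)=\frac{\pi_i}L(\sigma/u)^L-\beta_i\log u$. Since $|v|\le L^{-4}$, Taylor's theorem bounds its change over the life:
$$
\Delta\psi=\frac{p_i}L\big((1-v)^{-L}-1\big)-\beta_i\log(1-v)\le w_i(v+Lv^2).
$$
Combining this with (5),
$$
\Delta\psi+Lw_i\sum_{j=0}^JE_j\le\sum_{t\in\text{life}}w_i(1+g_{t,i})\delta_t+2L^2w_i\sum_{t\in\text{life}}(\delta_t-\delta_{t-1})^2 .
$$
Here $w_i(1+g_{t,i})\delta_t=(\gamma/\sigma)x_{t,i}r_{t,i}$.

Sum over all lives and use Lemma 2(a). The first part of $\psi$ telescopes to $(Z-1)/L$. The logarithmic part telescopes over the duration of each appointment. Since slacks lie in $[1,2^L]$, its total is at least $-LW$. ∎

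Conversely, dissipation controls the movement of the strategies.

**Lemma 4.** *We have $\sum_{t=2}^\tau\|x_t-x_{t-1}\|_1^2\le O(L^5)(1+D)$. The same holds for $y_t$, with $D'$.*

*Proof.* Split $x_t$ into $J+2$ vectors: the table $q_t$ used at step $t$, the part $o_t$ coming from $\delta_{t-1}$, and the parts $u_t^j$ coming from $v(I_j(t))$. Let $b_t$ be the $\ell_1$ change of $\beta$ between steps $t-1$ and $t$. Then $\sum_{t=2}^\tau b_t\le1/2$, because $W\le1/4$ when step $\tau$ begins.

By Lemma 2 and the refresh rule,
$$
\|q_t-q_{t-1}\|_1\le O(L)\sum_{\ell\text{ ending at }t-1}w_\ell|v_\ell([T])|+O(b_t),
$$
$$
\|o_t\|_1\le O(L^2)\sum_{\ell\ni t-1}w_\ell|v_\ell(\{t-1\})|+O(b_t),\qquad o_1=0 .
$$
Likewise, $\|u_t^j-u^j_{t-1}\|_1\le O(L^2)\sum w_\ell|v_\ell(I)|$. This sum runs over the pairs $(\ell,I)$ that contribute to exactly one of $u_t^j$ and $u_{t-1}^j$. A pair contributes during an interval of steps, so it appears in at most two such sums.

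In each of these sums, the weights add up to at most $6$. By Cauchy–Schwarz, the squared increments of all $J+2$ parts, summed over time, total $O(1+L^4D)$. Recombining the parts costs a factor $J+2\le L$. ∎

### B.3 Guards control all rows

Let $G_k\subseteq S_k$ be the current set of $k$-guards.

**Lemma 5.** *With probability at least $1-e^{-L}$, the following hold before every step. At most $L^{16}d\kappa$ rows are guards. Moreover, let $s\in\mathcal S$ and $u_1,\dots,u_m\in\mathcal V$ be arbitrary with $\sum_a\|u_a\|_\infty\le2^L$, and put $F(i)=\min\{1,\sum_au_{a,i}^2/s_i^2\}$. Then for every $k<R$,*
$$
\sum_{i\in S_k}F(i)\le\frac{O(1)}{\rho_k}\sum_{i\in G_k}F(i)+O(L^{-14})\,n_{k+1}. \tag{6}
$$

*Proof.* List the entries into $S_k$ in order as $i_1,i_2,\dots$, with their coins $\xi_1,\xi_2,\dots\in\{0,1\}$. There are at most $n(T+1)$ entries, and each is determined before its coin is drawn. Rows leave $S_k$ only when it is emptied. Hence $S_k$ always consists of consecutive entries.

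Before a step, $|S_k|\le n_k$. By the tail bound and a union bound, except with probability $e^{-L}/2$, every window of at most $n_k$ entries produces at most $2L^{15}d\kappa$ guards, for every $k$. Summing over $k$ proves the first claim.

If $\rho_k=1$, then (6) is trivial. Otherwise $\rho_k=L^{15}d/n_{k+1}$. Fix a function $f:[n]\to[0,1]$ and a first index $e_0$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, the process
$$
\exp\Big(\sum_{e=e_0}^{e_1}(\rho_k/2-\xi_e)f(i_e)\Big)
$$
is a supermartingale in $e_1$. By Ville's inequality, except with probability $e^{-6dL}$, all $e_1$ satisfy
$$
\sum_{e=e_0}^{e_1}f(i_e)\le\frac2{\rho_k}\Big(\sum_{e=e_0}^{e_1}\xi_ef(i_e)+6dL\Big).
$$

Take a union bound over $k$, over $e_0$, and over the functions $f(i)=\min\{1,u_i^2/s_i^2\}$, where $s$ and $u$ range over nets of $\mathcal S$ and $\mathcal V\cap[-2^L,2^L]^n$. The failure probability is at most $e^{-L}/2$. These functions are $2$-Lipschitz in $u_i$ and in $s_i$. So the inequality extends to all such $s$ and $u$, with $7dL$ in place of $6dL$.

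Now apply it to $u=\sum_a\pm u_a$, average over the signs, and use (4). Since $dL/\rho_k=L^{-14}n_{k+1}$, this proves (6). ∎

The next lemma shows that the dissipation at each rank pays for the guards at the next rank.

**Lemma 6.** *Let $N_k$ be the number of entries into $S_k$ during the phase. Then*
$$
\mathbb EW=\sum_{k=0}^Rm_k\,\mathbb EN_k\le O(L^{-8})(1+\mathbb ED).
$$

*Proof.* The equality holds because each entry has a fresh coin. Put $\Lambda=L^{13}$, so that a test fires with probability at most $\Lambda v(I)^2$. Fix $k<R$.

*Step 1: periods.* Cut the phase after each step at which one of $S_1,\dots,S_{k+1}$ is demoted. Call the pieces *periods*. Each such demotion discards at least $n_{k+1}$ entries of one of these sets, and $N_0=n$. So the number of periods is at most
$$
\frac1{n_{k+1}}\sum_{h\le k+1}N_h. \tag{7}
$$
At the start of a period, $S_{k+1}$ is empty. Call the rows then in $S_k$ *old*. An old row stays in one life until it is first flagged or the period ends.

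For a period beginning after step $t_0$, let $\mathcal I$ be the set of blocks that end in the period. Define
$$
u_I=\gamma\sum_{t\in I}r_t\in\mathcal V,\qquad F(i)=\min\Big\{1,\sum_{I\in\mathcal I}u_{I,i}^2/s_{t_0,i}^2\Big\}.
$$
We have $\sum_I\|u_I\|_\infty\le9\gamma T(J+1)\le2^L$, so Lemma 5 applies to $F$.

*Step 2: entries into $S_{k+1}$.* A row enters $S_{k+1}$ at most once per period. Rows that are not old account for at most $N_k$ entries in total.

For an old row $i$, let $X$ be the sum of $\Lambda v(I)^2$ over its tests in the period, up to and including the step of its first flag. By Lemma 2(b), $\min\{1,X\}\le2\Lambda F(i)$.

If the row is flagged, then either $X>1$, or a test fires while the running sum is at most $1$. Each of these events has probability at most $\mathbb E\min\{1,X\}$. Hence
$$
\mathbb EN_{k+1}\le\mathbb EN_k+4\Lambda\,\mathbb E\sum_{\text{periods}}\ \sum_{i\text{ old}}F(i). \tag{8}
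$$

*Step 3: the guards.* Let $C_k$ be the number of lives spent as a $k$-guard. Let $\mathcal E_k$ be the sum of $v_\ell(I)^2$ over these lives and all blocks. Such lives have weight at least $m_k/\rho_k$, so $\mathcal E_k/\rho_k\le D/m_k$.

Each such life begins with an appointment, a flag, or a demotion. In the last case, the row was flagged as a $k$-guard after its previous demotion. So $C_k$ is at most the number of appointments plus twice the number of flags of $k$-guards. This gives
$$
\mathbb EC_k\le\rho_k\mathbb EN_k+2\Lambda\,\mathbb E\mathcal E_k .
$$

Consider an old $k$-guard $i$, and its life $\ell$ at the first step of a period. If $\ell$ contains every block of $\mathcal I$, then $F(i)\le2\sum_{I\in\mathcal I}v_\ell(I)^2$. Otherwise, either $\ell$ ends in this period, or a block containing the first step of $\ell$ ends in this period. For a given life, this happens in at most $J+2\le L$ periods. Therefore
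$$
\sum_{\text{periods}}\ \sum_{i\text{ old }k\text{-guard}}F(i)\le LC_k+2\mathcal E_k. \tag{9}
$$

*Step 4: the recursion.* Apply (6) in each period, and insert (7) and (9) into (8). The double sum in (8) is at most $nT$, so the event that Lemma 5 fails contributes at most $1$ to its expectation. We obtain
$$
\mathbb EN_{k+1}\le O(L^{14})\sum_{h\le k}\mathbb EN_h+O(L^{27})\frac{\mathbb ED}{m_k}+O(L^{-1})\,\mathbb EN_{k+1}.
$$
Absorb the last term into the left side. Then multiply by $m_{k+1}=L^{-36(k+1-h)}m_h$ and sum over $k$. Since $m_0N_0=L^{-36}$ and $R\le L$,
$$
\mathbb EW\le L^{-36}+O(L^{-22})\,\mathbb EW+O(L^{-8})\,\mathbb ED .
$$
All these variables are bounded, so we may rearrange. ∎

### B.4 Proof of Proposition 1

By (1), $\langle y_t,r'_t\rangle=0$ and $\langle x_t,r_t\rangle=\langle x_t,r(\hat x_t-x_t,y_t)\rangle$. The latter is a martingale difference of size at most $9H$. Since $\gamma H\sqrt T=O(L^{-9})$, the sum
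$$
M=\frac\gamma\sigma\sum_{t\le\tau}\langle x_t,r_t\rangle
$$
satisfies $\mathbb E|M|=O(L^{-9})$.

For $t\ge2$, bilinearity bounds both $\|r_t-r_{t-1}\|_\infty$ and $\|r'_t-r'_{t-1}\|_\infty$ by
$$
3\|\hat x_t-\hat x_{t-1}\|_1+3\|y_t-y_{t-1}\|_1 .
$$
By Lemmas 2(d) and 4, the last term of Lemma 3 is therefore, for either player, at most
$$
O(L^2\gamma^2)\big(TH^2+L^5(1+D+D')\big)\le L^{-15}(1+D+D').
$$
Set $Y=LW+|M|+L^{-15}(1+D+D')$. Lemma 3 now reads
$$
\frac{Z-1}L+LD\le Y,\qquad \frac{Z'-1}L+LD'\le Y . \tag{10}
$$

By Lemma 6, $\mathbb EY\le O(L^{-7})(1+\mathbb E[D+D'])$. Add the two inequalities in (10), use $Z,Z'\ge0$, and take expectations. This gives $\mathbb E[D+D']\le1$, and hence $\mathbb EY=O(L^{-7})$.

By Markov's inequality, $Y\le L^{-3}$ with probability $1-O(L^{-4})$. On this event, $W\le1/4$ and $Z,Z'\le1+L^{-2}$. Lemma 5 handles the other cause of failure.

It remains to count refreshes. Flags at ranks below $R$ number $\sum_{k\ge1}N_k$, and Lemma 6 bounds their expectation by $1/m_R$. A row of rank $R$ has weight at least $m_R$, because $\rho_R=1$. So the expected number of flags at rank $R$ is at most $L^{13}\mathbb ED/m_R$. Each demotion of a row follows a new flag of that row. The expected numbers of flags and refreshes are thus at most $L^{O(R)}n$. ∎

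### B.5 Implementation—Proof of Theorem 1

We need one data structure. Its answers have a law that does not depend on its internal randomness, as long as its estimates are accurate.

**Lemma 7.** *Vectors $b_1,\dots,b_n\in\mathbb R^{d+1}$ can be stored in time $L^{O(1)}nd$, and any one of them replaced in time $L^{O(1)}d$, so that the following holds. An accurate query $h$ returns the nonzero entries of a vector of independent Poisson variables with means $\lambda_i=\langle b_i,h\rangle^2$, in expected time $L^{O(1)}d(1+\sum_i\lambda_i)$. If $(b_i)$ and $h$ are independent of the structure's initial randomness, the query is accurate with probability at least $1-8ne^{-L}$.*

*Proof.* Let $K=8L^3$, and draw independent $\zeta_i\sim\mathcal N(0,I_K/K)$. Each node $u$ of a balanced binary tree on $[n]$ stores $M_u=\sum_{i\in u}\zeta_ib_i^\top$. Put $\tilde\lambda_u=\|M_uh\|_2^2$. Call the query accurate if, at every node, $\tilde\lambda_u$ is within a factor $1\pm1/L$ of $\sum_{i\in u}\lambda_i$. The $\chi^2$ bound gives the stated probability.

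Walk down from the root, choosing each child in proportion to its estimate. For an accurate query, leaf $i$ is reached with a probability $P_i$ that is computed along the way and satisfies
$$
P_i\ge(1-2/L)^{\lceil\log_2n\rceil}\frac{\lambda_i}{\sum_{i'}\lambda_{i'}}\ge\frac{\lambda_i}{2\tilde\lambda_{\rm root}} .
$$
Perform a Poisson number of walks, with mean $2\tilde\lambda_{\rm root}$. Keep a walk that ends at $i$ with probability $\lambda_i/(2\tilde\lambda_{\rm root}P_i)$. By Poisson thinning, the counts have the required law. ∎

**Correctness.** Condition on the event of Lemma 1. Initially $\sigma,\sigma'\ge4$. A phase multiplies these scales by $Z^{-1/L}$ and $Z'^{-1/L}$.

Suppose that the high-probability conclusion of Proposition 1 has held in every phase so far. Then, during the first $L^2$ phases, both scales stay above $4(1+L^{-2})^{-L}\ge2$, and all slacks stay below $8+3600L^2/\varepsilon\le1.2^L$. These phases are therefore admissible. By induction, the conclusion holds in all of them with probability $1-O(L^{-2})$.

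By Lemma 2(b), at the end of a phase $\sum_ip_i$ is within a factor $1\pm O(L^{-3})$ of $Z$, and likewise for the columns. So a phase can stop early only because one of these sums falls below $1/2$. In that case $ZZ'\le2/3$. After $L^2$ early stops we would have $\sigma\sigma'\ge1.5^L>1.2^{2L}$, contradicting the bound on the slacks.

Hence one of the first $L^2$ phases completes $T$ steps. At that point $\mu$ is nonnegative, with total mass at least $T/25$. The slacks are positive, so all entries of $r(\mu)$ and $r'(\mu)$ are at most $8/\gamma$. After normalization, they are at most $200/(\gamma T)\le\varepsilon$.

**Slacks.** Let $a_i=(A_{i,:},-1)\in\mathbb R^{d+1}$. Then $s_{t,i}=8-\langle a_i,z_t\rangle$, where each step adds
$$
\gamma\big((\mathbf 1^\top\hat x_t)\,y_t,\ \hat x_t^\top Ay_t\big)
$$
to $z$. We store all the vectors $z_t$ of the phase. Any single slack, term, or entry of $x_t$ can then be computed in time $O(Ld)$.

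**Tests and large terms.** For each level $j$ we keep two instances of Lemma 7, with vectors
$$
L^{13/2}\,a_i/\bar s_i\qquad\text{and}\qquad\sqrt{LTw_i}\;a_i/\bar s_i .
$$
If row $i$ is refreshed in the interior of the current level-$j$ block, its two vectors are set to zero until that block ends. When the block $I$ ends at step $t$, we query both instances with $z_t-z_{t-2^j}$.

The first instance reports a tested row with probability $1-\exp(-L^{13}v(I)^2)$. This reproduces Algorithm 2, except that a test that must fire is missed with probability at most $e^{-L}$. The second instance misses a row with $w_iv(I)^2\ge1/T$ with probability at most $e^{-L}$. We evaluate directly the rows that it reports, the rows whose vectors were set to zero, and the term $\delta_{t-1}$ at the first step of each life. This finds all large terms.

The process defined in §3.2 does not depend on the Gaussian vectors of Lemma 7. We couple it with the implementation until the first inaccurate query or miss. Over $L^2$ phases, the two differ with probability $O(nTL^3e^{-L})$.

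**Cost of a phase.** There are $O(T)$ queries. A test fires with probability at least $v(I)^2$, and each flag involves at most $L$ tests. So, by §B.4, the Poisson means in the first instances have expected total $L^{O(R)}n$. In the second instances, they total at most $LTD$.

Each term is present during an interval of steps. Apart from one term per life, at most $2TD$ terms are large. Hence the number of changes to coordinates of $\bar x$ is $O(TD+\#\text{lives})$.

We maintain $A^\top\bar x$, $B^\top\bar x$ and $\mathbf 1^\top\bar x$ at cost $O(d)$ per change. We also maintain a sampling tree for the weights $q_i\eta_i$. With these, drawing (3), updating $z$, and updating the column player cost $L^{O(1)}d$ per step.

To maintain $\mu$, store prefix sums of the $y_t$. When $\bar x_i$ changes, or the phase ends, add $\bar x_i\sum_ty_t^\top$ to row $i$, summing over the steps since its previous change. The sampled part of (3) is added at each step. Each of these operations costs $O(d)$.

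By Proposition 1, an admissible phase therefore has expected cost
$$
L^{O(R)}nd+L^{O(1)}Td,\qquad\text{where } T=O\big(L^{20}\sqrt{d\kappa}/\varepsilon\big).
$$

**Conclusion of the proof.** Abort a run after $L^2$ phases, or when its time exceeds $10L^2$ times this bound. By the above and Markov's inequality, a run produces an $\varepsilon$-CCE with probability at least $1/2$. Definition 1 can be checked in time $O(nd)$, so we repeat until the check succeeds.

For $R=\lfloor\sqrt{\log_2n}\rfloor$, both $L^{O(R)}$ and $\kappa$ are at most $\exp(O(\sqrt L\log L))=(n/\varepsilon)^{o(1)}$. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 1.* Apply Theorem 1 with $B_{il}=1-A_{il}$ and accuracy $\varepsilon/2$. Let $x,y$ be the marginals of $\mu$, and let $u=\sum_{i,l}\mu_{il}A_{il}$. Definition 1 gives $\max_i(Ay)_i\le u+\varepsilon/2$ and $\min_l(A^\top x)_l\ge u-\varepsilon/2$. ∎

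*Proof of Corollary 2.* Multiply each point by its label. This gives vectors $f_i$ with $\langle f_i,\theta\rangle\ge\alpha$ for some unit vector $\theta$. By padding with zeros and duplicating points, assume that $d$ is a power of two and that $n\ge2d$.

Let $Q$ be an orthogonal Hadamard matrix with random column signs (Ailon & Chazelle, 2009). All the vectors $Qf_i$ can be computed in time $O(nd\log d)$. By Hoeffding's inequality, with probability at least $3/4$ their entries are at most $b=\sqrt{2\log(8nd)/d}$ in absolute value. Repeat until this holds.

Form the $n\times2d$ game $A_{i,(l,\pm)}=\frac12\big(1\mp(Qf_i)_l/b\big)$. Since $\|Q\theta\|_1\le\sqrt d$, the column strategy given by the positive and negative parts of $Q\theta/\|Q\theta\|_1$ keeps every row payoff at most $\frac12-\alpha/(2b\sqrt d)$.

Corollary 1, with accuracy $\alpha/(4b\sqrt d)$, returns a strategy $y$ under which every row payoff is below $\frac12$. The vector $Q^\top(y_+-y_-)$ then has positive inner product with every $f_i$. Since $b\sqrt d=O(\sqrt{\log n})$, the running time is as stated. ∎
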